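# Competing with the Best Trained Model without a Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The goal of aggregation is to predict nearly as well as the best of $M$ candidates. If the candidates are independent of the $n$ examples used to combine them, the excess squared loss can be made $O(\log(M/\delta)/n)$ with probability $1-\delta$. For candidates trained on those same examples, such guarantees are known only for special classes, such as affine estimators.

We determine the price of aggregating *arbitrary* learning algorithms when the labels are noisy or the sample size is Poisson. We achieve excess loss $O\big(\sqrt{\log(M/\delta)/\delta}\cdot n^{-1/4}\big)$ with probability $1-\delta$, using $O(\sqrt n)$ unlabeled points in the noisy case. We prove a lower bound of the same form with $\log M$ in place of $\log(M/\delta)$. As a consequence, estimating the errors of the trained models and selecting one of them both have minimax rate $(\log M)^{1/4}n^{-1/8}$.

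## 1 Introduction

Suppose that $M$ learning algorithms have been run on an entire dataset, leaving nothing for validation. We ask whether one can still do as well as the best of the resulting models.

Let $P$ be a distribution over $\mathcal X\times[0,1]$. A *predictor* is a function $h:\mathcal X\to[0,1]$, and its loss is $L(h)=\mathbb E_{(x,y)\sim P}(h(x)-y)^2$. A learning algorithm maps a dataset $S$ of independent examples from $P$ to a predictor.

**Definition 1.1.** An *aggregator* for algorithms $A_1,\dots,A_M$ is a possibly randomized learning algorithm $G$ that may depend on them. Its *regret* is the random variable
$$\mathrm{Reg}=L(G(S))-\min_{j\le M}L(A_j(S)).$$

When the $A_j$ ignore their input, this is the classical problem of model selection aggregation [Nem00, Tsy03]. In that case the optimal guarantee is [Aud07, LM09, LR14]
$$\Pr\left[\mathrm{Reg}>\frac{C\ln(M/\delta)}{n}\right]\le\delta.\tag{1}$$
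To use (1) with actual algorithms, one trains them on part of the data and aggregates on the rest. This changes the benchmark. Unless an algorithm is stable, its output on part of $S$ need not resemble its output on $S$.

Bellec [Bel18] asked whether the price in (1) increases when the candidates depend on the data used to aggregate them. He showed that it does not for affine estimators of bounded operator norm in the Gaussian sequence model. To our knowledge, the price for unrestricted algorithms has not been determined. We determine it for regression with random design, in two sampling models.

- **Noisy labels.** The dataset has exactly $n$ examples. For a known $\rho\in[0,1/2]$ and a known distribution $\nu$ on $[0,1]$, we have $P(\cdot\mid x)\ge\rho\nu$ for all $x$. We set $w=\max\{1,\sqrt{\rho n}\}$, and procedures may draw $O(w)$ unlabeled points. For binary labels and uniform $\nu$, the condition says that both labels always have probability at least $\rho/2$.
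- **Poisson sample size.** The distribution $P$ is arbitrary and the number of examples is Poisson with mean $n$. We set $w=\sqrt n$.

In both models, $w$ is roughly the number of examples that can be withheld before the distribution of the dataset changes noticeably.

### 1.1 Our Results

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.2.** *In either model, for all algorithms $A_1,\dots,A_M$ and every $\delta\in(0,1)$, there is an aggregator such that for every admissible $P$,*
$$\Pr\left[\mathrm{Reg}>8\sqrt{\frac{\ln(4M/\delta)}{\delta w}}\right]\le\delta.\tag{2}$$
*Conversely, let $n\ge100$, $M\ge2$ and $\delta\le c$. There are algorithms $A_1,\dots,A_M$ on a Euclidean domain $\mathcal X$ such that every aggregator satisfies, for some admissible $P$,*
$$\Pr\left[\mathrm{Reg}>c\min\left\{1,\sqrt{\frac{\ln M}{\delta w}}\right\}\right]>\delta.\tag{3}$$
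*For such $n$ and $M$, the optimal worst-case value of $\mathbb E[\mathrm{Reg}]$ is $\Theta(\min\{1,\sqrt{\ln M/w}\})$. The lower bounds hold even if the marginal $P_X$ is known.*

The bounds (2) and (3) match up to a constant when $\delta$ is a small constant, and also whenever $\delta\ge1/\mathrm{poly}(M)$. In general they differ by a factor of $O(\sqrt{\ln(1/\delta)})$.

Dependence on the data therefore has two costs. For $w=\Theta(\sqrt n)$ the rate slows from $1/n$ to $n^{-1/4}$, and the dependence on $1/\delta$ becomes polynomial. The case $\rho=0$ shows that some assumption is necessary: with a fixed sample size and no noise, two algorithms can force constant regret.

Our lower bounds use real-valued labels and computationally unbounded algorithms. We do not determine the optimal rate when labels are required to be binary.

**Our techniques.** The aggregator maintains an incumbent learning rule. In each round it withholds a few examples and uses them to combine the incumbent with the candidates by exponential weights. The prior strongly favors the incumbent, so a round can raise the expected loss only slightly. On the other hand, if some candidate beats the incumbent substantially with probability $\delta$, the round lowers the expected loss. Since the loss is bounded, this cannot happen in most rounds. Thus a bound on the expected gain from soft selection yields a tail bound.

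For the lower bound we construct a prior whose posterior is often split between a few well-separated alternatives. This is hard to arrange directly, because $n$ examples tend to resolve such splits. We first build a sparse regression problem that has them at sample sizes of order $k\approx\delta w$. We then add nuisance features that absorb all but about $k$ examples and yet preserve the splits at test time.

**Applications.** We obtain the optimal rate for estimating the errors of arbitrary trained models, and for selecting one of them, without a validation set. Even for a single algorithm, the estimation rate is $w^{-1/4}$. We also give an analogue of (2) in the Gaussian sequence model. Both appear in Section 5.

### 1.2 Additional related work

Aggregation without sample splitting has been studied for projection estimators [LB06], affine estimators [DS12, DRXZ14, Bel18] and Lipschitz estimators [BZ21]. Baraud, Giraud and Huet [BGH14] allow arbitrary estimators. Their bound has a leading constant above one and involves the distance from each estimator to a prescribed family of subspaces.

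The closest earlier result without restrictions on the candidates is due to Ordentlich [Ord20]. He combines any two denoisers for the binary symmetric channel by slightly perturbing their input. His benchmark is the smaller of the two *expected* losses, which is weaker than ours. We use the same perturbation idea, which is also related to sample amplification [AGSV20]. Replacing an incumbent only after validation is the basis of monotone learning [BDK+22]. Bounding the number of improvements by a squared-loss potential is familiar from multicalibration [HKRR18].

Distribution-free error estimation goes back to Devroye and Wagner [DW79] and typically relies on stability; see [FKR+26] for a recent treatment. Impossibility results for general algorithms at a fixed sample size appear in [GNSW24].

## 2 Preliminaries

Let $f(x)=\mathbb E[y\mid x]$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_X)$. For vectors, $|\cdot|$ is the Euclidean norm. We write $\mathrm{clip}$ for truncation to $[0,1]$. Since $L(g)=L(f)+\|g-f\|^2$, every predictor $g$ and every $\phi\in L^2(P_X)$ satisfy
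$$L(g)-L(\mathrm{clip}(g+\phi))\ge2\langle\phi,f-g\rangle-\|\phi\|^2.\tag{4}$$

We use the standard guarantee for the progressive mixture rule.

**Theorem 2.1** ([Cat04, JRT08]). *Fix predictors $g_0,\dots,g_M$ and a probability vector $(\pi_0,\dots,\pi_M)$. Given $\ell$ independent examples from $P$, let $\hat g_i$ be the average of the $g_j$ with weights proportional to $\pi_j\exp\big(-\frac12\sum_{i'<i}(g_j(x_{i'})-y_{i'})^2\big)$. Then $\hat g=\frac1\ell\sum_{i=1}^\ell\hat g_i$ satisfies*
$$\mathbb E L(\hat g)\le\min_j\left\{L(g_j)+\frac{2\ln(1/\pi_j)}{\ell}\right\}.$$

## 3 Aggregation with High Probability

We first show that a validation set of size $\ell$ can be extracted at a cost of $\ell/w$ in total variation.

**Lemma 3.1.** *For every integer $1\le\ell\le w$ there is a randomized map $S\mapsto(S',V)$ such that the law of $(S',V)$ is within total variation distance $\ell/w$ of $\mathrm{law}(S)\otimes P^\ell$. It uses $\ell$ unlabeled points in the noisy model and none in the Poisson model.*

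*Proof.* In the Poisson model, move the last $\ell$ examples to $V$, and act arbitrarily if there are fewer than $\ell$. Let $N$ be the sample size. The distance is at most that between the laws of $N$ and $N-\ell$. By unimodality this is at most $\ell\max_s\Pr[N=s]\le\ell/\sqrt n$.

In the noisy model, move $\ell$ examples at uniformly random distinct positions to $V$. Fill those positions with fresh draws from $P_X\otimes\nu$. Then $V\sim P^\ell$ is independent of $S'$. There is nothing more to prove if $w=1$, so assume $w=\sqrt{\rho n}$.

The density $\zeta=d(P_X\otimes\nu)/dP$ has mean $1$ and is at most $1/\rho$, so its variance is at most $1/\rho$. Condition on the first $j<\ell$ replaced positions. One more replacement multiplies the density of the dataset by the average of $\zeta$ over the other $n-j$ positions. This changes the law by at most $\frac12(\rho(n-j))^{-1/2}\le1/w$, since $j\le3n/4$. Summing over $j$ proves the claim. ∎

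The next lemma describes validation with a favored predictor.

**Lemma 3.2.** *Let $q\in(0,1/2]$ and $\theta=2\ln(M/q)/\ell$. Apply Theorem 2.1 with $\pi_0=1-q$ and $\pi_j=q/M$ for $j\ge1$. With $X=L(g_0)-\min_{j\ge1}L(g_j)$,*
$$\mathbb E L(\hat g)\le L(g_0)-(X-\theta)_++4q/\ell.$$

*Proof.* If $X>\theta$, compare with the best $j\ge1$. Otherwise compare with $j=0$ and use $\ln(1/(1-q))\le2q$. ∎

We now define the aggregator. For use in Section 5, we allow each candidate $A_j(S,g)$ to depend on the incumbent predictor $g$ as well. Let $G_0(S)\equiv1/2$, and compute $G_{t+1}(S)$ as follows.

1. Obtain $(S',V)$ from $S$ by Lemma 3.1.
2. Compute $g_0=G_t(S')$ recursively, with fresh randomness. Let $g_j=A_j(S',g_0)$ for $j\ge1$.
3. Return the predictor of Lemma 3.2, computed on $V$.

The aggregator $G$ returns $G_t(S)$, where $t$ is uniform in $\{0,\dots,T-1\}$ and $T=\lceil w/\ell\rceil$. It calls each candidate fewer than $w/\ell$ times and uses at most $w$ unlabeled points.

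**Lemma 3.3.** *Let $g=G(S)$ and $X=L(g)-\min_jL(A_j(S,g))$. Then*
$$\mathbb E(X-\theta)_+\le2\ell/w+4q/\ell.$$

*Proof.* Let $r_t=\mathbb E L(G_t(S))$, and let $X_t$ be the value of $X$ for $g=G_t(S)$. Suppose steps 2 and 3 were run on $S$ and an independent $V\sim P^\ell$. By Lemma 3.2, the expected loss would be at most $r_t-\mathbb E(X_t-\theta)_++4q/\ell$. Losses lie in $[0,1]$, so Lemma 3.1 gives
$$r_{t+1}\le r_t-\mathbb E(X_t-\theta)_++4q/\ell+\ell/w.$$
Average over $t<T$ and use $(r_0-r_T)/T\le\ell/w$. ∎

*Proof of the upper bounds in Theorem 1.2.* Here $X=\mathrm{Reg}$. Let $\Lambda=\ln(4M/\delta)>1$. We may assume $\delta w>64\Lambda$, as (2) is trivial otherwise. Take $q=\delta/4$ and $\ell=\lfloor\sqrt{\delta w\Lambda/2}\rfloor$. Then $0.8\sqrt{\delta w\Lambda/2}\le\ell\le w/11$, and so $2\theta=4\Lambda/\ell\le8\sqrt{\Lambda/(\delta w)}$. By Lemma 3.3 and Markov's inequality,
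$$\Pr[X>2\theta]\le\frac{2\ell/w+4q/\ell}{\theta}=\frac{\ell^2}{w\Lambda}+\frac{2q}{\Lambda}\le\delta.$$

For the expectation we may assume $w\ge\ln(2eM)$. Taking $q=1/2$ and $\ell=\lfloor\sqrt{w\ln(2eM)}\rfloor$ gives
$$\mathbb E X_+\le\frac{2\ln(2eM)}{\ell}+\frac{2\ell}{w}\le6\sqrt{\frac{\ln(2eM)}{w}}.\tag{5}$$
∎

## 4 Lower Bound on the Regret

In this section $P$ is drawn from a prior, expectations include this draw, and $\bar f=\mathbb E[f\mid S]$. We will derive (3) from the following lemma.

**Lemma 4.1.** *Let $n\ge100$ and let $1\le b\le k\le w$, with $b$ and $k$ integers. Put $\varepsilon=\sqrt{b/k}$ and $p=k/w$. There exist*

- *a prior over admissible distributions with a common marginal $P_X$,*
- *an event $\mathcal G$, determined by $S$, with $\Pr[\mathcal G]\le Cp$,*
- *functions $(\psi_j)_{j\in\{0,1\}^b}$, determined by $S$ and equal to zero off $\mathcal G$, and*
- *a random index $J$,*

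*such that*
$$\mathbb E\langle\psi_J,f-\bar f\rangle\ge c\varepsilon p,\qquad\mathbb E\|\psi_J\|^2\le C\varepsilon p,\qquad\mathbb E\|\psi_J^2\|^2\le C\varepsilon^2p.$$

We begin with an auxiliary regression problem. Let
$$\eta=1/\sqrt{bk},\qquad R=20k\eta,\qquad\kappa=R/(R+e^R-1),\qquad D=\lceil1/(\kappa\eta)\rceil.$$
Then $k\eta\ge1$, $D\kappa\in[1/\eta,2/\eta]$ and $D\kappa/R\in[b/20,b/10]$.

Draw independent pairs $(B_i,H_i)\in\{0,1\}\times[-R,0]$ for $i\le D$, with density $\kappa/R$ at $(1,h)$ and $(\kappa/R)e^{-h}$ at $(0,h)$. Thus $\Pr[B_i=1]=\kappa$, the variable $H_i$ is uniform given $B_i=1$, and the log-odds of $B_i$ given $H_i$ equal $H_i$.

Set $\beta=\sqrt\eta B$. We observe $H$ and $r$ independent pairs $(z,\langle\beta,z\rangle+e)$, where $z\sim\mathcal N(0,I_D)$ and $e\sim\mathcal N(0,1)$. Let $\bar\beta$ be the posterior mean of $\beta$. Call $i$ *undecided* if the posterior log-odds of $B_i$ lie in $[-2,2]$.

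**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\omega_r$ be the probability that $|\beta|^2\le1/c_0$ and at least $b/80$ coordinates are undecided. Then $\sum_{r=k}^{2k-1}\omega_r\ge c_0k$.*

*Proof.* Let $r$ be uniform in $\{k,\dots,2k-1\}$. Let $W$ be the number of undecided coordinates with $B_i=1$. We bound its first two moments.

*First moment.* The posterior log-odds of $B_i$ are $H_i+\xi_i$, where $\xi_i$ is the log-likelihood ratio of all observations other than $H_i$. Condition on $B_i=1$. Then $H_i$ is uniform and independent of $\xi_i$.

Since $\mathbb Ee^{-\xi_i}=1$, we have $\Pr[\xi_i<-1]\le1/e$ and $\mathbb E(-\xi_i)_+\le1$. The mean $\mathbb E\xi_i$ is a KL divergence, which can only increase if the other coordinates of $\beta$ are revealed. Hence $\mathbb E\xi_i\le k\eta$, and $\Pr[\xi_i>R]\le(k\eta+1)/R\le1/10$. So $\xi_i\in[-1,R]$ with probability at least $1/2$.

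For such $\xi_i$, the values of $H_i$ that make $i$ undecided form an interval of length at least $1$. This length never exceeds $4$. Summing over $i$ gives
$$b/40\le\mathbb EW\le2b/5.$$

*Posterior covariance.* Let $\Gamma$ and $\Sigma=\eta\Gamma$ be the posterior covariance matrices of $B$ and $\beta$. As in [RP19], we control $\Sigma$ through the benefit of one more observation $(z,t)$. The vector $\upsilon=\Sigma z\,(t-\langle\bar\beta,z\rangle)$ satisfies, conditionally on the earlier observations,
$$\mathbb E\langle\beta-\bar\beta,\upsilon\rangle=\|\Sigma\|_F^2,\qquad\mathbb E|\upsilon|^2=\|\Sigma\|_F^2(1+\mathrm{tr}\,\Sigma)+2\,\mathrm{tr}\,\Sigma^3\le\|\Sigma\|_F^2(1+3\,\mathrm{tr}\,\Sigma).$$
Adding $\upsilon/(1+3\,\mathrm{tr}\,\Sigma)$ to $\bar\beta$ therefore lowers the mean squared error by at least $\|\Sigma\|_F^2/(1+3\,\mathrm{tr}\,\Sigma)$. Over all sample sizes, the minimum mean squared error falls by at most $\mathbb E|\beta|^2\le2$. Averaging over $r$ gives
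$$\mathbb E\big[\|\Sigma\|_F^2\,\mathbf 1\{\mathrm{tr}\,\Sigma\le4\}\big]\le26/k.$$

Let $\Phi\ge\mathrm{tr}\,\Sigma$ be the posterior mean of $|\beta|^2$. If $\mathrm{tr}\,\Sigma>4$, then $\Phi-\mathbb E\Phi\ge\Phi/2>2$, and so $\|\Sigma\|_F^2\le\Phi^2\le(\Phi-\mathbb E\Phi)^4$. By Jensen's inequality and the binomial fourth moment,
$$\mathbb E(\Phi-\mathbb E\Phi)^4\le\eta^4\big(3(D\kappa)^2+D\kappa\big)\le14\eta^2\le14/k.$$
Hence $\mathbb E\|\Gamma\|_F^2\le40/(k\eta^2)=40b$.

*Second moment.* Fix $i\ne j$ and all observations except $H_i,H_j$. The posterior of $(B_i,B_j)$ is an exponential family with natural parameter $(H_i,H_j)$. Its mean map is injective, takes values in $[0,1]^2$, and has Jacobian determinant $\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2\ge0$. So this determinant integrates to at most $1$.

Given $B_i=B_j=1$, the pair $(H_i,H_j)$ is uniform on $[-R,0]^2$ and independent of the other observations. Therefore
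$$\mathbb E\big[B_iB_j(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)\big]\le\kappa^2/R^2.$$
An undecided coordinate has $\Gamma_{ii}\ge1/10$, so
$$\mathbb EW^2\le\mathbb EW+100\big((D\kappa/R)^2+\mathbb E\|\Gamma\|_F^2\big)\le Cb^2.$$
By the Paley–Zygmund inequality, $\Pr[W\ge b/80]\ge3c_0$ for an absolute constant $c_0>0$. By Markov's inequality, $\Pr[|\beta|^2>1/c_0]\le2c_0$. ∎

We now embed this problem in one with about $n$ examples and bounded labels.

*Proof of Lemma 4.1.* In the noisy model, each label will independently be drawn from $\nu$ with probability $\rho$, and will otherwise be *clean*. In the Poisson model all labels are clean and we put $\rho=0$. The number $N$ of clean examples has mean at least $n/2$, variance at most $w^2$, and point probabilities at most $C/w$.

*Choice of dimension.* There are at most $7w$ integers $d$ in $[\mathbb EN-2w-2k,\ \mathbb EN+2w]$, and all are positive since $n\ge100$. By Chebyshev's inequality and Lemma 4.2, one of them satisfies
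$$\sum_{r=k}^{2k-1}\Pr[N=d+r]\,\omega_r\ge\frac34\cdot\frac{c_0k}{7w}.\tag{6}$$
Fix this $d$, and let $\mathcal G=\{k\le N-d<2k\}$ and $\tau^2=1+d/k$. Then $\Pr[\mathcal G]\le Cp$.

*The prior.* A point is $x=(u,z,\varphi)$, with independent $u\sim\mathcal N(0,I_d)$, $z\sim\mathcal N(0,I_D)$ and $\varphi$ uniform on $[0,2\pi]$. The parameters are $(\beta,H)$ as above and an independent $\gamma\sim\mathcal N(0,\sigma^2I_d)$. We will take $\sigma$ large, and $o(1)$ refers to $\sigma\to\infty$ with everything else fixed.

A clean example has a response $t=\langle\gamma,u\rangle+\langle\beta,z\rangle+e$, with $e\sim\mathcal N(0,1)$. Its label is within $1/\sigma$ of $\frac12(1+\cos(\varphi+t/\tau))$, and the remaining digits of the label encode $(t,H)$. We reserve infinitely many of those digits for a fixed sequence. Uncountably many choices of this sequence give disjoint Borel sets of labels, so we can choose a set that is $\nu$-null. Clean examples can then be recognized, and given $x$, a clean label carries exactly the information $(t,H)$.

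*Reduction.* Condition on $N=d+r$ with $k\le r<2k$. Write the clean responses as $\mathbf t=U\gamma+Z\beta+\mathbf e$. Let $U^+$ be the pseudoinverse of $U$. Let $Q$ be an $r\times N$ matrix, determined by $U$, whose rows form an orthonormal basis of the orthogonal complement of the columns of $U$.

Since $Q\mathbf t=QZ\beta+Q\mathbf e$, the *reduced data* $(H,QZ,Q\mathbf t)$ form an instance of the auxiliary problem with $r$ observations. Define $\bar\beta$ and the undecided coordinates from the reduced data.

Let $I$ consist of the first $b$ undecided coordinates, or all of them if there are fewer. Let $J$ be $(B_i)_{i\in I}$, padded with zeros. Let $v$ equal $\beta-\bar\beta$ on $I$ and zero elsewhere. Then
$$|v|^2\le b\eta=\varepsilon,\qquad|\langle v,\bar\beta\rangle|\le\varepsilon.$$
On the event of Lemma 4.2 we also have $|v|^2\ge\varepsilon/8000$, since each undecided coordinate contributes at least $\eta/100$.

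Put $\hat\gamma=U^+\mathbf t=\gamma+U^+(Z\beta+\mathbf e)$. For a fresh clean example, define
$$a=(U^+)^\top u,\qquad s=\frac{\sqrt{1+|a|^2}}{\tau},\qquad\tilde z=\frac{z-Z^\top a}{\sqrt{1+|a|^2}},\qquad\tilde e=\frac{e-\langle a,\mathbf e\rangle}{\sqrt{1+|a|^2}},\qquad\alpha=\varphi+\frac{\langle\hat\gamma,u\rangle}{\tau}.$$
Its response satisfies
$$\varphi+t/\tau=\alpha+s(\langle\beta,\tilde z\rangle+\tilde e).$$
Because $Qa=0$, the following four objects are mutually independent: the standard Gaussian vector $(\tilde z,\tilde e)$; the scale $s$; the uniform angle $\alpha\bmod2\pi$; and $\beta$ together with the reduced data.

By Hotelling's identity, $|a|^2=u^\top(U^\top U)^{-1}u$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{r+1}$ variables. By our choice of $\tau$, there is an absolute constant $C_0$ such that $s\in[1/C_0,C_0]$ with probability at least $1/2$.

*The functions.* Define
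$$\psi_J(x)=-\mathbf 1\{s\le C_0\}\big(\langle v,\tilde z\rangle\sin\alpha+s\langle v,\bar\beta\rangle\cos\alpha\big).$$
Given $S$, this depends on the parameters only through $J$, so the formula defines $\psi_j$ for every $j$. Conditionally on $N$, its second and fourth moments are $O(\varepsilon)$ and $O(\varepsilon^2)$. This proves the last two inequalities of the lemma.

Let $\zeta=s(\langle\beta,\tilde z\rangle+\tilde e)$ and $E_0=\exp(-s^2(1+|\beta|^2)/2)$. Averaging over $(\tilde z,\tilde e)$ gives
$$\mathbb E\cos\zeta=E_0,\qquad\mathbb E[\langle v,\tilde z\rangle\sin\zeta]=s\langle v,\beta\rangle E_0.$$
Averaging over $\alpha$ turns $-\cos(\alpha+\zeta)\sin\alpha$ into $\frac12\sin\zeta$, and $\cos(\alpha+\zeta)\cos\alpha$ into $\frac12\cos\zeta$. It also shows that $\psi_J$ is orthogonal to constants. Since $\langle v,\beta-\bar\beta\rangle=|v|^2$, we obtain
$$\mathbb E[\langle\psi_J,f\rangle\mid N=d+r]=\frac{1-\rho}{4}\,\mathbb E\big[\mathbf 1\{s\le C_0\}\,sE_0|v|^2\big]+o(1)\ge c\varepsilon\omega_r-o(1).\tag{7}$$

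It remains to show that $\mathbb E\langle\psi_J,\bar f\rangle=o(1)$. The clean part of $S$ is equivalent to the reduced data together with $U$, $U^+Z$, the angles and $\hat\gamma$. Given $(U,Z,\beta,H,\mathbf e)$, the law of $\hat\gamma$ is within total variation distance $|U^+(Z\beta+\mathbf e)|/\sigma$ of $\mathcal N(0,\sigma^2I_d)$.

If $\hat\gamma$ were an independent draw from the latter law, only the reduced data would be informative about $\beta$, and we would have $\mathbb E[v\mid S]=0$. The quantity $\langle\psi_J,\bar f\rangle$ is linear in $v$ with coefficients determined by $S$, so its expectation would then be zero. It is also bounded by an integrable function of $(U,Z)$ that does not depend on $\sigma$. Dominated convergence gives the claim.

Combining this with (6) and (7), and taking $\sigma$ large, completes the proof. ∎

To pass from expectations to probabilities, we must rule out that the advantage over $\bar f$ comes from very rare events.

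**Lemma 4.3.** *In the setting of Lemma 4.1, consider at most $2^b$ predictors $g_j$ computed from $S$ and independent randomness. Let $X=L(\bar f)-\min_jL(g_j)$. For every $K\ge100$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}(X-K\varepsilon)_+\big]\le C\,\frac{\ln K}{K}\,\varepsilon p.$$

*Proof.* We may assume $K\varepsilon<1$. Take $q=K^{-2}$ and $\ell=\lceil2\ln(2^b/q)/(K\varepsilon)\rceil$. Then $\theta\le K\varepsilon$ in Lemma 3.2, and $4q/\ell\le4\varepsilon/K$. Since $b=\varepsilon^2k$,
$$\frac\ell w\le\frac{12b\ln K}{K\varepsilon w}=\frac{12\ln K}{K}\,\varepsilon p\le1.$$

Consider the following rule on a pair $(S,V)$. On $\mathcal G$ it applies Lemma 3.2 with $g_0=\bar f$, and off $\mathcal G$ it returns $\bar f$. Compose this rule with the map of Lemma 3.1. Because $P_X$ is fixed, the result is a randomized function of $S$ alone. Its expected loss is at most
$$\mathbb EL(\bar f)-\mathbb E[\mathbf 1_{\mathcal G}(X-\theta)_+]+\frac{4q}{\ell}\Pr[\mathcal G]+\frac\ell w.$$
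No such function has expected loss below $\mathbb EL(\bar f)$, and the lemma follows. ∎

*Proof of the lower bounds in Theorem 1.2.* Apply Lemma 4.1 with $2^b\le M$. By (4), for a small absolute constant $c'$, the best of the predictors $\mathrm{clip}(\bar f+c'\psi_j)$ improves on $\bar f$ by $\Omega(\varepsilon p)$ in expectation.

Split these predictors into two halves and add $\bar f$ to each. One of the two lists retains half of the expected improvement, and it has at most $2^{b-1}+1\le M$ members. Let these be the outputs of our algorithms. Then $X_0=L(\bar f)-\min_jL(A_j(S))$ is nonnegative, vanishes off $\mathcal G$, and satisfies
$$\mathbb EX_0\ge c_1\varepsilon p$$
for an absolute constant $c_1>0$.

Every aggregator has $\mathbb E[\mathrm{Reg}]\ge\mathbb EX_0$. Taking $k=\lfloor w\rfloor$ and $b=\min\{\lfloor\log_2M\rfloor,k\}$ gives the lower bound in expectation.

For (3), fix an absolute constant $K$ for which the bound of Lemma 4.3 is at most $c_1\varepsilon p/4$. Fix a constant $c_2>0$ with $c_2\Pr[\mathcal G]\le c_1p/4$. Given an aggregator, let $F$ be the event $\mathrm{Reg}>c_2\varepsilon$, and put
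$$\Delta=G(S)-\bar f,\qquad\lambda=\min\{1,\sqrt{K\varepsilon}/\|\Delta\|\},\qquad Y=2\lambda\langle\Delta,f-\bar f\rangle.$$
Then $\mathbb E[\mathbf 1_{\mathcal G}Y]=0$ and $Y=\lambda(\|\Delta\|^2+X_0-\mathrm{Reg})$.

Either $\lambda=1$ or $\lambda\|\Delta\|^2>K\varepsilon$. Hence, outside $F$,
$$Y\ge\min\{X_0,K\varepsilon\}-c_2\varepsilon.$$
Let $X_1=L(\bar f)-L(\mathrm{clip}(\bar f-\lambda\Delta))$. By (4), we always have
$$Y\ge-K\varepsilon-X_1\ge-2K\varepsilon-(X_1-K\varepsilon)_+.$$
Together these give
$$Y\ge X_0-(X_0-K\varepsilon)_+-(X_1-K\varepsilon)_+-c_2\varepsilon-3K\varepsilon\mathbf 1_F.$$
Take expectations on $\mathcal G$ and apply Lemma 4.3 to both $X_0$ and $X_1$. This yields $\Pr[F]\ge c_3k/w$, where $c_3=c_1/(12K)$.

For $\delta\le c_3/2$, choose $k=\lfloor\delta w/c_3\rfloor+1\le w$ and $b=\min\{\lfloor\log_2M\rfloor,k\}$. Then $\Pr[F]>\delta$ and $\varepsilon\ge c\min\{1,\sqrt{\ln M/(\delta w)}\}$. Since $\Pr[F]>\delta$ on average over the prior, the same holds for some admissible $P$. ∎

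## 5 Applications

### 5.1 Error Estimation and Model Selection

We now consider estimating the losses of the trained models $h_j=A_j(S)$, and returning one of these models. We allow $O(w)$ unlabeled points in both sampling models. When labels and predictions are binary, $L$ is the classification error, so the upper bounds cover classification.

**Theorem 5.1.** *Let $n\ge100$ and $M\ge2$. In either model, for worst-case algorithms, the optimal worst-case values of*
$$\mathbb E\max_j|\hat L_j-L(h_j)|\qquad\text{and}\qquad\mathbb E\big[L(h_{\hat\jmath})-\min_jL(h_j)\big],$$
*over estimators $\hat L_j$ and selectors $\hat\jmath$ respectively, are both $\Theta(\min\{1,(\ln M/w)^{1/4}\})$. For $M=1$, the first is $\Theta(w^{-1/4})$.*

*Proof.* Selecting the smallest estimate has regret at most twice the largest estimation error. Also, separate estimators for two algorithms give a selector between them. It therefore suffices to prove the upper bound for estimation and the lower bound for selection.

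*Upper bound.* Let $\lambda^2=6\sqrt{\ln(4eM)/w}$. Run the aggregator of (5) with the $2M$ candidates $\mathrm{clip}(g\pm\lambda A_j(S))$, and let $g$ be its output. By (4),
$$2\max_j|\langle h_j,f-g\rangle|\le X_+/\lambda+\lambda,$$
and by (5) the right side has expectation at most $2\lambda$. Now write
$$L(h_j)=\mathbb E_Py^2+\langle h_j,h_j-2g\rangle-2\langle h_j,f-g\rangle.$$
Estimate the first term from $S$, estimate the second from $\lceil w\rceil$ fresh unlabeled points, and omit the third. By Hoeffding's inequality, the expected maximum error is $2\lambda+O(\sqrt{\ln(2M)/w})$. Clipping the estimates to $[0,1]$ gives the claim.

*Lower bound.* Apply Lemma 4.1 with $k=\lfloor w\rfloor$ and $b=\min\{\lfloor\log_2M\rfloor,k\}$, so that $p\ge1/2$. We first make the functions $\psi_j$ bounded.

For $K'\ge1$, let $\phi_j=K'\psi_j\mathbf 1\{|\psi_j|>K'\sqrt\varepsilon\}$. Then $\mathbb E\|\phi_J\|^2\le\mathbb E\|\psi_J^2\|^2/\varepsilon\le C\varepsilon$. By Lemma 4.3 with $K=100$, the best of the predictors $\mathrm{clip}(\bar f+\phi_j)$ improves on $\bar f$ by at most $C\varepsilon$ in expectation. So (4) gives $\mathbb E\langle\phi_J,f-\bar f\rangle\le C\varepsilon$, with $C$ independent of $K'$.

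It follows that for a large absolute constant $K'$, the functions $\chi_j=\psi_j\mathbf 1\{|\psi_j|\le K'\sqrt\varepsilon\}/(K'\sqrt\varepsilon)$ take values in $[-1,1]$ and satisfy
$$\mathbb E\langle\chi_J,f-\bar f\rangle\ge c\sqrt\varepsilon.$$

Append to $x$ an independent uniform sign $\varsigma$, which affects neither $f$ nor $\bar f$. Let $o(x)=1/4$ if $\bar f(x)\le1/2$, and $o(x)=-1/4$ otherwise. Since $\|o+\chi_j/100\|\in[0.24,0.26]$, we can choose $\lambda_j\in[0,0.1]$ so that
$$h_j=\bar f+o+\chi_j/100+\lambda_j\varsigma$$
satisfies $\|h_j-\bar f\|=0.26$. Each $h_j$ takes values in $[0,1]$.

Up to a term that does not depend on $j$, we have $L(h_j)=-\langle\chi_j,f-\bar f\rangle/50$. Every selector has $\mathbb E\langle\chi_{\hat\jmath},f-\bar f\rangle=0$. Its expected regret is therefore at least $c\sqrt\varepsilon/50$. ∎

### 5.2 The Gaussian Sequence Model

The upper bound carries over to the model in which Bellec posed his question. We do not know whether it is optimal there.

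**Corollary 5.2.** *Let $Y\sim\mathcal N(\mu,I_n)$, let $A_1,\dots,A_M$ be arbitrary estimators, and let $\delta\in(0,1)$. There is a randomized estimator $\hat\mu$ such that for every $\mu$, with probability at least $1-\delta$,*
$$|\hat\mu-\mu|^2\le\min_j|A_j(Y)-\mu|^2+Cn^{3/4}\sqrt{\ln(4M/\delta)/\delta}.$$

*Proof.* Put $w=\sqrt n$, $\Lambda=\ln(4M/\delta)$ and $L(g)=|g-\mu|^2/n$. If $\delta w\le64\Lambda$, return $Y$, which satisfies $|Y-\mu|^2\le2n+3\ln(1/\delta)$ with probability at least $1-\delta$. Otherwise, run the recursion of Section 3 with the values of $q$ and $\ell$ used for (2), making three changes.

*Splitting.* With $\tau=\ell/n$ and $\xi\sim\mathcal N(0,I_n)$, use the pair $Y'=Y+\sqrt\tau\xi$ and $V=Y-\xi/\sqrt\tau$, as in the coupled bootstrap [OLT24]. These vectors are independent, and $V\sim\mathcal N(\mu,vI_n)$ with $v=1+1/\tau\le2n/\ell$. The $\chi^2$-divergence of the law of $Y'$ from that of $Y$ is $(1-\tau^2)^{-n/2}-1\le(\ell/w)^2$.

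*Validation.* Average the $g_j$ with weights proportional to $\pi_j\exp(-|V-g_j|^2/(4v))$. For fixed vectors $g_j$, this gives $\mathbb E|\hat g-\mu|^2\le\min_j\{|g_j-\mu|^2+4v\ln(1/\pi_j)\}$ [DT08]. So Lemma 3.2 holds with $4\theta$ in place of $\theta$ and $16q/\ell$ in place of $4q/\ell$.

*Projection.* Project the output of every $G_t$ and $A_j$ on input $y$ onto the ball of radius $2\sqrt n$ around $y$. Losses are then at most $(2+|y-\mu|/\sqrt n)^2$, which has second moment $O(1)$ at $y=Y$. By Cauchy–Schwarz, replacing $Y'$ by $Y$ changes an expected loss by $O(\ell/w)$.

On input $Y$, a projection can increase a loss only if $|Y-\mu|^2>4n$, which has probability at most $1/n$. By Cauchy–Schwarz again, projecting the output of a round costs $O(1/w)$ in expectation.

The proof of Lemma 3.3 now gives $\mathbb E(X-4\theta)_+\le C(\ell/w+q/\ell)$, where $X$ is the regret against the projected candidates. Markov's inequality yields $X\le C\sqrt{\Lambda/(\delta w)}$ with probability at least $1-\delta/2$. Except with probability $1/n\le\delta/2$, the projected candidates are at least as accurate as the original ones. ∎
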